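# Local Convex Denoising Models Meet a Common Barrier at Curved Edges, and Edge-Detector Weights Break It at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the denoising of a piecewise $C^2$ image on a periodic $N\times N$ grid under white Gaussian noise of standard deviation $\tau\le1$. If the image has a curved edge, then least squares with any shift-invariant convex regularizer having a fixed stencil and a fixed number of auxiliary fields has mean squared error at least $c\tau^2/N$ for large $N$. This covers the ROF model, the LLT model, their combinations and total generalized variation, with arbitrary parameters. We then show that the hybrid ROF–LLT model escapes this bound when its weights are computed from the noisy image by a pixel-scale edge detector. For a class of point-sampled images with smooth disjoint edges and jumps bounded below, and for $1/N\le\tau\le c/\sqrt{\log N}$, a sufficiently steep detector gives the minimax rate $(\tau/N)^{4/3}$. No estimator attains this rate on the class if the upper limit on $\tau$ is raised by a large enough constant factor.

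## 1. Introduction

Image denoising asks for an estimate of an image $f$ from an observation $y=f+\tau\xi$, where $\xi$ is standard white Gaussian noise. Variational methods take the minimizer of an energy

$$\frac12\|u-y\|^2+\Phi(u).\tag{1.1}$$

The ROF model [1] penalizes $\int|\nabla u|$. It keeps edges but turns ramps into staircases. The LLT model [2] penalizes $\int|\nabla^2u|$. It restores ramps but blurs edges. Many convex regularizers have been designed to obtain both advantages, including infimal convolution [3], sums of the two penalties [4], total generalized variation (TGV) [5] and learned filter banks [6].

A different remedy lets the regularizer depend on the observation [7–10]. Following Li et al. [8], Shi, Pang and Yang [9] use the hybrid regularizer

$$\int(1-g)|\nabla u|+\int g|\nabla^2u|,\qquad g=\frac1{1+\varrho|\nabla(G_\sigma*y)|},\tag{1.2}$$

where $G_\sigma$ is a Gaussian kernel. In their experiment [9, Table 2], it has a smaller mean squared error (MSE) than the ROF model, the LLT model and a fixed combination of the two. This raises a basic question. Does the edge detector achieve something that no better design of a fixed local convex regularizer could achieve?

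The available theory mostly treats one method at a time. On an $N\times N$ grid with fixed $\tau$, Hütter and Rigollet [11] proved that the anisotropic ROF model has MSE $O(N^{-1}\log^2N)$ on piecewise smooth images. Chatterjee and Goswami [12] obtained the order $N^{-3/2}$, up to logarithms, for its ideally tuned constrained form on images made of a few axis-parallel rectangles. Their simulations indicate the order $N^{-1}$ for a diagonal edge. See [13] for recent local risk bounds. The order $N^{-1}$ is minimax for rough edges [14], but it is not forced by smooth ones: wedgelets attain $N^{-4/3}$, up to logarithms, on pixel averages of binary images with a $C^2$ horizon [15]. Lower bounds of order $N^{-1}$ are known for nonlocal means [16] and for variable-bandwidth kernels [17]. Celentano and Montanari [18] proved a barrier for a broad class of convex penalties, in the different setting of permutation-invariant penalties and random designs.

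We answer the question with two theorems.

* **A barrier for all local convex models (Theorem 3.4).** Consider a shift-invariant convex model with $k$ fields and interaction range $r$, and put $\kappa=kr$. On each point-sampled piecewise smooth image with a curved edge, its MSE is at least $c\tau^2/(\kappa^3N)$, provided that $\tau\le1$ and $\kappa\le cN^{1/3}$. The constant depends only on the image. No homogeneity, smoothness or growth condition is imposed on the regularizer. Without shift invariance, the bound holds for some small translate of the image.

* **The hybrid model passes the barrier at low noise (Theorem 4.2).** For point samples and $1/N\le\tau\le c/\sqrt{\log N}$, the model (1.2) with a steep pixel-scale detector has MSE $O((\tau/N)^{4/3})$. This is minimax on our image class, with no logarithmic loss, and it improves on the barrier by a factor of order $(\tau^2N)^{1/3}$. The first-power profile used in (1.2) gives a polynomial gain in a narrower range of $\tau$.

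The first theorem is the main result. To our knowledge, no such bound was known for general local convex models. Together with [11], it shows that at a fixed noise level none of the shift-invariant models above improves on the anisotropic ROF model by more than a factor of order $\log^2N$ on an image with a curved edge. The rate in the second theorem is also attained by Yaroslavsky's filter at low noise [17]. What is new is that the variational model attains it, while its fixed-weight relatives cannot once $\tau^2N$ is large.

The lower bound comes from denoising several translates of the image with the same noise and recombining the solutions block by block. A block has more pixels than there are field values on its rim, so many recombinations fit together exactly. Convexity then leaves the regularizer almost flat in many directions, and noise passes through in those directions. The link between Gaussian width and denoising error is familiar from [19], and counting area against perimeter is a classical device for lattice operators [20]. The upper bound follows the principle of the adaptive lasso [21].

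Section 2 fixes the setting. Section 3 states the lower bound. Section 4 treats the hybrid model, deblurring and textures. Section 5 concludes, and the longer proofs are in the appendices.

## 2. Notations and Definitions

The pixel grid is $\Omega=(\mathbb Z/N\mathbb Z)^2$, viewed inside the torus $(\mathbb R/N\mathbb Z)^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the unnormalized Euclidean inner product and norm, so the MSE of $u$ is $N^{-2}\mathbb E\|u-f\|^2$. The closed ball with center $x$ and radius $s$ is $B(x,s)$. Positive constants $c,C$ may change from line to line.

**Definition 2.1.** Let $k,r\ge1$ be integers. A *window* is a set $W_x=x+\{0,\dots,r\}^2$. For $U=(u,w):\Omega\to\mathbb R\times\mathbb R^{k-1}$, let

$$\Phi(U)=\sum_{x\in\Omega}\phi_x(U|_{W_x}),$$

where each $\phi_x$ is convex, takes values in $\mathbb R\cup\{+\infty\}$, and does not depend on $y$. Suppose that

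$$\min_{U=(u,w)}\ \frac12\|u-y\|^2+\Phi(U)\tag{2.1}$$

is finite and attained for every $y$. We call (2.1) a *local convex model of size* $\kappa=kr$. It is *shift-invariant* if $\phi_x$ does not depend on $x$.

*Remark 2.2.* The ROF model, the LLT model and their sums have $k=1$ and $r\le2$. Infimal convolution has $k=2$, and second-order TGV has $k=3$. Convex penalties on finite filter banks and local convex constraints are also included.

A minimizer $U$ of (2.1) satisfies

$$\Phi(U')\ge\Phi(U)+\langle y-u,u'-u\rangle\quad\text{for all }U'=(u',w').\tag{2.2}$$

Adding two such inequalities shows that the restored image $u=\mathcal D(y)$ is unique and that $\mathcal D$ is 1-Lipschitz.

**Definition 2.3.** Let $A\ge10$. A function $F$ on $(\mathbb R/\mathbb Z)^2$ belongs to $\mathcal P(A)$ if it has an edge set $\Gamma$, possibly empty, with the following properties.

* **(P1)** $\Gamma$ is a finite union of disjoint simple closed $C^2$ curves of total length at most $A$. At each point of $\Gamma$, the two tangent open discs of radius $1/A$ lie in two different components of the complement of $\Gamma$.
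* **(P2)** On each component, $F$ is $C^2$ and $|F|,|\nabla F|,|\nabla^2F|\le A$. The two one-sided limits on $\Gamma$ differ by at least $1/A$.
* **(P3)** $\Gamma$ can be cut into at most $A$ arcs, along each of which $x_1$, $x_2$ and $x_1-x_2$ are monotone.

Each curve is attached to one adjacent component, from which it takes its values by continuity. The resulting sets are the *regions*. We say that $F$ *has a curved edge* if the curvature of $\Gamma$ is not identically zero.

Condition (P3) holds, with a suitable $A$, for convex curves and for real-analytic curves. It is used only for the upper bound.

The *point-sampled* image is $f(x)=F(x/N)$. For a compactly supported probability measure $\pi$ on $\mathbb R^2$, we also put

$$f^\pi(x)=\int F\big((x-t)/N\big)\,d\pi(t).$$

This includes pixel averaging and blur.

*Remark 2.4.* We measure lengths in pixels and write $\Gamma_N=N\Gamma$. By (P1), the curvature of $\Gamma_N$ is at most $A/N$. For every $\delta>0$ there is $c=c(A,\delta)$ such that, in $B(P,cN)$ with $P\in\Gamma_N$, the edge is a graph of slope at most $\delta$ over its tangent at $P$. A different region lies on each side. We use the following consequences, where $1\le s\le cN$.

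* **(G1)** Let $\nu$ be the unit normal at $P$ pointing into the region $R$. If $x\in R$ and $\langle v,\nu\rangle>\delta|v|$, then $x+v\in R$, provided both points lie in $B(P,cN)$.
* **(G2)** If $x\in R$, then $R\cap B(x,s)$ contains an open disc of radius $s/4$.
* **(G3)** $\Gamma_N$ is covered by $CN/s$ balls of radius $s$. Any ball of radius $s$ contains length at most $Cs$ of $\Gamma_N$, and at most $Cs$ pixels within distance 3 of $\Gamma_N$.
* **(G4)** Two points of a region at distance at most $s$ are joined within it by a path of length at most $Cs$.

**Definition 2.5.** We use the periodic versions of the difference operators in [9]:

$$\nabla u=(\nabla_1^+u,\nabla_2^+u),\qquad \nabla^2u=(\nabla_1^-\nabla_1^+u,\ \nabla_1^+\nabla_2^+u,\ \nabla_2^-\nabla_1^-u,\ \nabla_2^-\nabla_2^+u).$$

Both are measured in the Euclidean norm. At $x$ they involve only the stencil $x+S$, where

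$$S=\{0,\pm(1,0),\pm(0,1),\pm(1,1)\}.$$

A pixel $x$ is *clean* if $x+S$ lies in one region. The set of clean pixels is $\Omega_0$. The set of pixels within distance 3 of $\Gamma_N$ is $\Omega_1$. It contains the stencil of every pixel that is not clean.

## 3. The Lower Bound for Local Convex Models

We first give a criterion that applies to arbitrary images. We then verify it along a curved edge.

### 3.1. The Block Criterion

**Lemma 3.1.** *If $X\subset\mathbb R^m$ is a subspace of dimension $d$ and $\xi$ is standard Gaussian in $\mathbb R^m$, then*

$$\mathbb E\max\{\langle\xi,s\rangle:s\in X\cap[-1,1]^m\}\ge d/3.$$

**Theorem 3.2.** *Consider a local convex model of size $\kappa$. Let $L$ be an integer with $10\kappa\le L\le N$, and put $m=L^2$. Let $f_1,\dots,f_m$ be images with $\|f_i-f_{i'}\|\le\Delta$ for all $i,i'$, and let $Q_1,\dots,Q_q$ be disjoint $L\times L$ blocks of pixels. Suppose that there are $\theta>0$ and numbers $a_j$ such that the square matrices*

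$$M_j=\big(f_i(x)-a_j\big)_{x\in Q_j,\ 1\le i\le m}$$

*are invertible with $\|M_j^{-1}\|_{\infty\to\infty}\le1/\theta$. Then $\mathcal E=\max_i\mathbb E\|\mathcal D(f_i+\tau\xi)-f_i\|^2$ satisfies*

$$\frac{\tau\theta q}6\le6\big(\tau L\sqrt q+\Delta\big)\sqrt{\mathcal E}+\frac{\mathcal E}4.\tag{3.1}$$

The regularizer enters the hypotheses only through $\kappa$.

### 3.2. Images with a Curved Edge

A curved edge runs through a whole interval of directions, and most directions are far from all short lattice directions. The next lemma uses this to find many blocks on which the translates of the image form a nearly triangular matrix.

**Lemma 3.3.** *Let $F\in\mathcal P(A)$ have a curved edge. There are $\gamma,c,C>0$, depending only on $F$, with the following property. Let $L$ be an integer with $10\le L\le cN^{1/3}$, put $\varepsilon=\gamma/L$, and let $s$ be any function from the unit circle to $[-L,L]$. Then there are $q=\lceil cN/L\rceil$ points $P_j\in\Gamma_N$, with unit normals $\nu_j$, and pixels $z_j$ such that:*

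1. *$|\langle\nu_j,b\rangle|\ge\varepsilon$ for all $b\in\mathbb Z^2$ with $0<|b|_\infty\le L$;*
2. *$|z_j-P_j|\le CL$ and $\varepsilon/3\le\langle\nu_j,z_j-P_j\rangle-s(\nu_j)\le2\varepsilon/3$;*
3. *the blocks $z_j+\{0,\dots,L-1\}^2$ are disjoint.*

**Theorem 3.4.** *Let $F\in\mathcal P(A)$ have a curved edge. There is $c=c(F)>0$ such that (i) and (ii) hold for the point-sampled image $f$, every $0<\tau\le1$, and every local convex model of size $\kappa\le cN^{1/3}$.*

*(i) Some translate $f_b=f(\cdot-b)$ with $b\in\{0,\dots,10\kappa-1\}^2$ satisfies*

$$\frac1{N^2}\,\mathbb E\|\mathcal D(f_b+\tau\xi)-f_b\|^2\ge\frac{c\,\tau^2}{\kappa^3N}.\tag{3.2}$$

*(ii) If the model is shift-invariant, then (3.2) holds for $f$ itself, and*

$$\mathbb P\left(\frac1{N^2}\|\mathcal D(f+\tau\xi)-f\|^2<\frac{c\,\tau^2}{\kappa^3N}\right)\le e^{-cN/\kappa^3}.\tag{3.3}$$

*(iii) For every compactly supported probability measure $\pi$ and every $\kappa$, there are $c',N_0>0$, depending only on $F,\pi,\kappa$, such that*

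$$\frac1{N^2}\,\mathbb E\|\mathcal D(f^\pi+\tau\xi)-f^\pi\|^2\ge\frac{c'\tau^2}N$$

*for all $N\ge N_0$, all $0<\tau\le1$, and all shift-invariant local convex models of size $\kappa$.*

*Remark 3.5.* Parameter tuning does not help. Fix a list of at most $e^{cN/(2\kappa^3)}$ shift-invariant models of size at most $\kappa$. By (3.3), with probability at least $1-e^{-cN/(2\kappa^3)}$, all of them obey the lower bound at once. So it also holds for the best one, chosen after seeing both $y$ and $f$.

*Remark 3.6.* By [11, Corollary 5], the anisotropic ROF model on the nonperiodic grid has squared error per pixel $O(\tau N^{-1}\log^2N)$ on $\mathcal P(A)$, with high probability. For piecewise constant images the bound is $O(\tau^2N^{-1}\log^2N)$. Thus the dependence of (3.2) on $\tau$ and $N$ is sharp up to $\log^2N$. We do not claim that the power of $\kappa$ is sharp.

## 4. Applications in Image Restoration

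### 4.1. Denoising with the Hybrid Model

In this subsection $f$ is point-sampled, and constants depend only on $A$. Discretizing the regularizer in (1.2) with mesh size $1/N$ gives

$$\hat u=\arg\min_u\ \frac12\|u-y\|^2+\lambda\sum_{x\in\Omega}\left(\frac{1-g(x)}N|\nabla u(x)|+g(x)|\nabla^2u(x)|\right).\tag{4.1}$$

We use the detector

$$g(x)=\frac1{1+(\varrho\,d(x))^p},\qquad d(x)=\max_{b\in S}|y(x+b)-y(x)|.\tag{4.2}$$

It differs from the one in (1.2) in two ways. The gradient magnitude is measured on the stencil of the Hessian, without presmoothing. Also, the exponent $p\ge1$ is free, whereas (1.2) has $p=1$. Once $g$ is computed, (4.1) is a single convex problem.

The analysis rests on three estimates that use second differences only at clean pixels.

**Lemma 4.1.** *There are $s_0,c,C>0$ such that the following holds for $F\in\mathcal P(A)$ and $s_0\le s\le cN$. There is a random variable $Z\ge0$ with $\mathbb EZ^2\le CN^2/s^2$ such that every $h:\Omega\to\mathbb R$ satisfies, with $H=\sum_{\Omega_0}|\nabla^2h|$,*

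$$\sum_{\Omega_1}|h|\le C\sqrt{N/s}\,\|h\|+CsH,\tag{4.3a}$$

$$\sum_{\Omega_0}|\nabla h|\le C(N/s)\|h\|+CsH,\tag{4.3b}$$

$$\langle\xi,h\rangle\le Z\|h\|+CsH.\tag{4.3c}$$

**Theorem 4.2.** *There are $C_0,C,N_0$, depending only on $A$, with the following property. Suppose that $N\ge N_0$, $p\ge1$, $\tau\ge1/N$ and*

$$\big(20A\tau\sqrt{\log N}\big)^p\le\tau^{-4/9}N^{-5/9}.\tag{4.4}$$

*Set $\lambda=C_0\tau^{4/3}N^{2/3}$ and $\varrho=(10\tau\sqrt{\log N})^{-1}$. Then, for every $F\in\mathcal P(A)$,*

$$\frac1{N^2}\,\mathbb E\|\hat u-f\|^2\le C\left(\frac\tau N\right)^{4/3},\qquad \frac1{N^2}\,\mathbb E\sum_{\Omega_0}|N\nabla\hat u-N\nabla f|\le C\left(\frac\tau N\right)^{1/3}.\tag{4.5}$$

*Remark 4.3.* For $p=\log N$, condition (4.4) holds whenever

$$\frac1N\le\tau\le\frac1{60A\sqrt{\log N}}.\tag{4.6}$$

For fixed $p$ and $\tau=N^{-a}$, it holds for large $N$ if $5/(9p+4)<a\le1$.

The second bound in (4.5) controls staircasing. For each $t>0$, the expected fraction of pixels with $\nabla\hat u=0$ and $|N\nabla f|\ge t$ tends to zero.

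**Proposition 4.4.** *For large $N$ and $1/N\le\tau\le1$, every estimator $\tilde u$ satisfies*

$$\sup_{F\in\mathcal P(A)}\frac1{N^2}\,\mathbb E\|\tilde u-f\|^2\ge c\left(\frac\tau N\right)^{4/3}+\frac cN\exp\left(-\frac1{4A^2\tau^2}\right).$$

The first term is classical [14], and it shows that the MSE in (4.5) is minimax. The second term is at least $cN^{-5/4}$ when $\tau\ge1/(A\sqrt{\log N})$. Hence no estimator can keep the rate $(\tau/N)^{4/3}$ on $\mathcal P(A)$ if the upper limit in (4.6) is multiplied by 60.

Dividing the bound of Theorem 3.4(ii) by that of Theorem 4.2 answers the question of Section 1.

**Corollary 4.5.** *Let $F\in\mathcal P(A)$ have a curved edge, and assume the hypotheses of Theorem 4.2. There is $c=c(F,A)>0$ such that every shift-invariant local convex model of size $\kappa\le cN^{1/3}$ satisfies*

$$\mathbb E\|\mathcal D(y)-f\|^2\ge\frac{c\,(\tau^2N)^{1/3}}{\kappa^3}\ \mathbb E\|\hat u-f\|^2.$$

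For fixed $\kappa$ and $p=\log N$, the gain at the upper end of (4.6) is at least of order $(N/\log N)^{1/3}$. For $p=1$, it is a positive power of $N$ when $\tau=N^{-a}$ with $5/13<a<1/2$.

### 4.2. Other Applications

#### 4.2.1. Image Deblurring

**Corollary 4.6.** *Let $K$ be convolution with a finitely supported probability kernel on $\mathbb Z^2$. Let $\Phi$ be a shift-invariant regularizer with fixed $k,r$ as in Definition 2.1, and suppose that $\frac12\|Ku-y\|^2+\Phi(u,w)$ attains a finite minimum for every $y$. Let $F\in\mathcal P(A)$ have a curved edge, and let $y=Kf+\tau\xi$ with $0<\tau\le1$. Then, for large $N$, every measurable choice of minimizer has MSE at least $c\tau^2/N$, where $c=c(F,K,k,r)>0$.*

*Proof.* Add a field $v$ with the local constraint $v=Ku$, and regard $u,w$ as auxiliary fields. This is a shift-invariant local convex denoising model for $Kf=f^\pi$, where $\pi$ is the kernel. Apply Theorem 3.4(iii) and use $\|u-f\|\ge\|Ku-Kf\|$. ∎

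#### 4.2.2. Periodic Textures

On textures the error need not tend to zero at all.

**Corollary 4.7.** *Fix an $L\times L$ pattern whose discrete Fourier transform has no zero, and let $f$ be its periodic extension, with $L$ dividing $N$. For $0<\tau\le1$, every shift-invariant local convex model of size $\kappa\le L/10$ has MSE at least $c\tau^2$ on $f$, where $c>0$ depends only on the pattern.*

*Proof.* Apply Theorem 3.2 to the $L^2$ translates of $f$ and the $q=N^2/L^2$ period cells, with $a_j=0$. All the $M_j$ equal one invertible convolution matrix, and $\Delta\le CN$. Thus $c\tau N^2\le CN\sqrt{\mathcal E}+\mathcal E/4$, which gives $\mathcal E\ge c\tau^2N^2$. All translates have the same risk. ∎

By comparison, averaging over the periods has MSE $\tau^2L^2/N^2$.

## 5. Concluding Remarks

For $\tau\le1$, a curved edge forces an MSE of order at least $\tau^2/N$ on every shift-invariant local convex model of fixed size. Higher derivatives, auxiliary fields and learned convex potentials cannot remove this error. Weights computed from the data can remove it for point samples at low noise. In our proof the gain comes from switching off the second-order term across edges, and the first-order term is treated as a perturbation.

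The upper bound does not cover pixel-averaged edges or detectors with Gaussian presmoothing. The lower bound concerns Gaussian noise and a quadratic data term. Its sharp dependence on $\kappa$ and its extension to the multiplicative noise model in [9] remain open.

## Appendices

## A. Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* We may assume $d\ge1$. Vaaler's theorem [22] states that $X\cap[-1,1]^m$ has $d$-dimensional volume at least $2^d$. Urysohn's inequality [23] states that the spherical average of the support function of a convex body of volume $V$ in $\mathbb R^d$ is at least $(V/v_d)^{1/d}$. Here $v_d\le(2\pi e/d)^{d/2}$ is the volume of the unit ball. So in our case the spherical average is at least $\sqrt{2d/(\pi e)}$.

The projection of $\xi$ onto $X$ has a uniform direction, independent of its length, and its mean length is at least $\sqrt{2d/\pi}$. The product of the two bounds is $2d/(\pi\sqrt e)>d/3$. ∎

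*Proof of Theorem 3.2.* Fix $\xi$. Choose a minimizer $U_i=(u_i,w_i)$ for each datum $f_i+\tau\xi$, and put

$$e_i=u_i-f_i,\qquad\omega_i=\tau\xi-e_i,\qquad\epsilon=\frac1m\sum_{i=1}^m\|e_i\|.$$

A bar denotes the average over $1\le i\le m$.

**Step 1: recombination.** The *rim* of $Q_j$ consists of its first and last $r$ rows and columns, so it has at most $4rL$ pixels. Define

$$Y_j=\Big\{\alpha\in\mathbb R^m:\ \sum_i\alpha_i=0,\ \ \sum_i\alpha_iU_i=0\text{ on the rim of }Q_j\Big\}.$$

Since $L\ge10kr$, we have $\dim Y_j\ge L^2-4krL-1\ge m/2$.

Choose any $\alpha^j\in Y_j\cap[-1,1]^m$. Let $V$ equal $m^{-1}\sum_i\alpha_i^jU_i$ on $Q_j$ and zero outside the blocks, and let $v$ be its first component.

A window that meets $Q_j$ outside its rim is contained in $Q_j$. Hence, on every window, $V=m^{-1}\sum_i\alpha_iU_i$, where $\alpha$ is either one of the $\alpha^j$ or zero. On that window, $\bar U\pm V$ are convex combinations of the $U_i$ with weights $(1\pm\alpha_i)/m$. Applying convexity to each $\phi_x$ and summing gives

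$$\Phi(\bar U+V)+\Phi(\bar U-V)\le\frac2m\sum_i\Phi(U_i).\tag{A.1}$$

**Step 2: comparison with fresh noise.** Let $\xi'$ equal $\xi$ outside the blocks and consist of new independent standard Gaussians inside them. Put $\zeta=\xi'-\xi$. Let $U_0$ be a minimizer for $f_1+\tau\xi'$, and put $e_0=u_0-f_1$ and $\omega_0=\tau\xi'-e_0$. By (2.2), for $1\le i\le m$,

$$\begin{aligned}\Phi(\bar U+V)&\ge\Phi(U_i)+\langle\omega_i,u_0-u_i\rangle+\langle\omega_0,\bar u+v-u_0\rangle,\\ \Phi(\bar U-V)&\ge\Phi(U_i)+\langle\omega_i,\bar u-v-u_i\rangle.\end{aligned}$$

The first line uses (2.2) at $U_0$ and then at $U_i$. Add the two lines, average over $i$, and use (A.1). This yields

$$\langle\omega_0-\bar\omega,\bar u+v-u_0\rangle\le\frac2m\sum_i\langle\omega_i,u_i-\bar u\rangle.$$

The common noise $\tau\xi$ cancels on the right, which therefore equals

$$-\frac2m\sum_i\Big(\langle e_i,f_i-\bar f\rangle+\|e_i-\bar e\|^2\Big)\le2\Delta\epsilon.$$

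Write $v=v_f+v_e$ according to $u_i=f_i+e_i$. Pointwise, $|v_e|\le m^{-1}\sum_i|e_i|$. Since $\sum_i\alpha^j_i=0$, also $|v_f|\le m^{-1}\sum_i|f_i-f_1|$. Thus $\|v_e\|\le\epsilon$ and $\|v_f\|\le\Delta$. With $e=\bar e-e_0$, we have shown that

$$\langle\tau\zeta+e,\ v_f+(\bar f-f_1)+v_e+e\rangle\le2\Delta\epsilon.$$

Expand this and use $\epsilon\|e\|-\|e\|^2\le\epsilon^2/4$ and $\|e\|\le\epsilon+\|e_0\|$. We obtain

$$\tau\langle\zeta,v_f\rangle+\tau\langle\zeta,\bar f-f_1\rangle\le(\tau\|\zeta\|+2\Delta)(2\epsilon+\|e_0\|)+\frac{\epsilon^2}4.\tag{A.2}$$

This holds for every choice of the $\alpha^j$.

**Step 3: the best recombination.** On $Q_j$ we have $v_f=M_j\alpha^j/m$. The space $X_j=M_jY_j$ has dimension at least $m/2$. By the bound on $M_j^{-1}$, each $s\in X_j$ with $|s|_\infty\le1$ can be realized as $v_f|_{Q_j}=\theta s/m$. Hence

$$\max_{(\alpha^j)}\langle\zeta,v_f\rangle\ge\frac\theta m\sum_jn_j(\zeta),\qquad n_j(\zeta)=\max_{s\in X_j,\ |s|_\infty\le1}\langle\zeta|_{Q_j},s\rangle.$$

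The seminorms $n_j$ do not depend on the new Gaussians. For fixed $\xi$, the variables $n_j(\xi'-\xi)$ and $n_j(\xi'+\xi)$ have the same law, and their sum is at least $2n_j(\xi')$. By Lemma 3.1, the mean of $n_j(\zeta)$ over the new Gaussians is at least $m/6$.

Maximize (A.2) over the $\alpha^j$ and integrate over the new Gaussians. The first term can then be replaced by $\tau\theta q/6$. The remaining terms do not involve the auxiliary fields, so no measurable choice of these is needed.

Finally, integrate over $\xi$. We have $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2=2qL^2$, $\mathbb E\epsilon^2\le\mathcal E$ and $\mathbb E\|e_0\|^2\le\mathcal E$. The Cauchy–Schwarz inequality gives

$$\frac{\tau\theta q}6\le3\big(\tau L\sqrt{2q}+2\Delta\big)\sqrt{\mathcal E}+\frac{\mathcal E}4,$$

which implies (3.1). ∎

## B. Proofs of Lemma 3.3 and Theorem 3.4

*Proof of Lemma 3.3.* Fix an arc of $\Gamma$ with nonvanishing curvature, along which the normal turns through an angle $\vartheta\in(0,\pi)$. Put $\gamma=\vartheta/(64\pi)$.

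For $T\ge1$, call a unit vector $\nu$ *$T$-good* if $|\langle\nu,b\rangle|\ge\gamma/T$ for all $b\in\mathbb Z^2$ with $0<|b|_\infty\le T$. Each $b$ excludes a set of angles of measure at most $2\pi\gamma/(T|b|)$. Since $\sum_{0<|b|_\infty\le T}|b|^{-1}\le8T$, the excluded angles have total measure at most $16\pi\gamma=\vartheta/4$.

Take $T=6L/\gamma^2$. The normals of the arc that are both $L$-good and $T$-good fill an angle of at least $\vartheta/2$. The curvature of $\Gamma_N$ is at most $A/N$, so the corresponding points fill a length of at least $N\vartheta/(2A)$. Each such point $P$, with normal $\nu$, satisfies property 1.

Consider the lattice of determinant one

$$\Lambda=\big\{\big(\langle b,\nu^\perp\rangle/T,\ T\langle b,\nu\rangle\big):b\in\mathbb Z^2\big\}.$$

A nonzero vector of $\Lambda$ shorter than $\gamma$ would give $|b|\le T$ and $|\langle b,\nu\rangle|<\gamma/T$, which is excluded. So the shortest nonzero vector has length $l\ge\gamma$, and $l\le2$ by Minkowski's theorem. The lattice lies on parallel lines at distance $1/l$ from each other, with spacing $l$ along each line. Every point of the plane is therefore within $1/(2\gamma)+1\le1/\gamma$ of $\Lambda$.

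Apply this to $P'=P+(s(\nu)+\varepsilon/2)\nu$. We find a pixel $z$ with

$$|\langle z-P',\nu^\perp\rangle|\le T/\gamma,\qquad|\langle z-P',\nu\rangle|\le\frac1{\gamma T}=\frac\varepsilon6.$$

This gives property 2, with $|z-P|\le C_1L$ for some $C_1=C_1(F)$.

Choose a maximal family of such points $P$ at mutual distances at least $(2C_1+2)L$. By (G3), it has at least $cN/L$ members. Their pixels $z$ are at least $2L$ apart, which gives property 3. ∎

*Proof of Theorem 3.4.* **(i)** Put $L=10\kappa$ and $I=\{0,\dots,L-1\}^2$. We apply Theorem 3.2 to the translates $f_b$, $b\in I$, and to the blocks of Lemma 3.3 with $s=0$.

At most $CNL$ pixels lie within distance $2L$ of the edge. At the other pixels, the translates differ by at most $CL/N$. So we may take $\Delta=C\sqrt{NL}$.

Fix one block and drop its index $j$. Let $F^+$ and $F^-$ be the limits of the image at $P$, with $\nu$ pointing to the plus side. We subtract the constant $F^-$, so that

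$$M_{a,b}=f(z+a-b)-F^-,\qquad a,b\in I.$$

By properties 1 and 2, the signed distance of $z+a-b$ from the tangent at $P$ is at least $\varepsilon/3$ if $\langle\nu,a-b\rangle\ge0$. Otherwise it is at most $-\varepsilon/3$.

Within distance $CL$ of $P$, the edge deviates from its tangent by at most $CL^2/N$. This is less than $\varepsilon/12$ when $L^3/N$ is small enough. By (G4), the image there equals $F^\pm+O(L/N)$ on the respective sides.

Order $I$ by the distinct values $\langle\nu,a\rangle$. Then

$$M=(F^+-F^-)G+M',\qquad\|M'\|_{\infty\to\infty}\le CL^3/N,\tag{B.1}$$

where $G$ is the lower triangular matrix of ones. Its inverse is a first-difference matrix, so $\|G^{-1}\|_{\infty\to\infty}\le2$. Since $|F^+-F^-|\ge1/A$, a Neumann series gives $\|M^{-1}\|_{\infty\to\infty}\le4A$ when $L^3/N$ is small enough.

Now (3.1) and $\tau\le1$ give

$$c\tau N/L\le C\sqrt{NL\,\mathcal E}+\mathcal E/4.$$

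Hence $\mathcal E\ge c\min(\tau^2N/L^3,\ \tau N/L)=c\tau^2N/L^3$.

**(ii)** By uniqueness, $\mathcal D$ commutes with translations, so all translates have the same risk. Thus $X=\|\mathcal D(f+\tau\xi)-f\|$ satisfies $\mathbb EX^2\ge c_1\tau^2N/\kappa^3$ for some $c_1>0$. After decreasing $c$ in the condition on $\kappa$, this is at least $2\tau^2$.

The variable $X$ is a $\tau$-Lipschitz function of $\xi$. The Gaussian Poincaré and concentration inequalities [24] give

$$\operatorname{Var}X\le\tau^2,\qquad\mathbb P(X\le\mathbb EX-t)\le e^{-t^2/(2\tau^2)}.$$

Therefore $(\mathbb EX)^2\ge\frac12\mathbb EX^2$. Taking $t=\frac12\mathbb EX$ proves (3.3).

**(iii)** Fix an integer $L\ge10\kappa$ with $\operatorname{supp}\pi\subset B(0,L)$. Use Lemma 3.3 with

$$s(\nu)=\min\{\langle\nu,t\rangle:t\in\operatorname{supp}\pi\}.$$

The bound on $\Delta$ is unchanged. Formula (B.1) holds for $f^\pi$, where $G_{a,b}$ is now the $\pi$-measure of those $t$ for which $z+a-b-t$ lies in the plus region.

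If $\langle\nu,a-b\rangle<0$, all these points have signed distance at most $-\varepsilon/3$ from the tangent, so $G_{a,b}=0$. If $a=b$ and $t$ lies within $\varepsilon/4$ of a point attaining $s(\nu)$, the signed distance is at least $\varepsilon/12$. Hence

$$G_{a,a}\ge\inf_{t\in\operatorname{supp}\pi}\pi\big(B(t,\varepsilon/4)\big)>0,$$

where positivity follows from compactness.

So $G$ is triangular, with entries in $[0,1]$ and with diagonal bounded below. Its inverse is bounded in terms of $F,\pi,\kappa$. Since $M'\to0$ uniformly as $N\to\infty$, the rest of the proof of (i) applies. Shift invariance transfers the bound to $f^\pi$ itself. ∎

## C. Proof of Lemma 4.1

For a set $Q$, put $\mu(Q)=\sum_{x\in Q\cap\Omega_0}|\nabla^2h(x)|$. Affine functions are understood in local coordinates on the torus.

For a unit vector $\nu$, order the points of $S$ as $b_1,b_2,\dots$ by decreasing $\langle b,\nu\rangle$. The set $S$ consists of the center and the vertices of a hexagon, and no supporting line contains three of its points. By compactness, there is an absolute $c_0\in(0,1/5]$ such that $\langle b_1-b_3,\nu\rangle\ge2c_0$ for all $\nu$. Moreover $b_1-b_2\in S\setminus\{0\}$ and $\langle b_1,\nu\rangle\ge1/\sqrt2$. We use (G1) with $\delta=c_0/4$.

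**Step 1: exceptional pixels.** Call a pixel $x$ of a region $R$ *exceptional* if $x+e\notin R$ and $x-e\notin R$ for some $e\in S\setminus\{0\}$. Otherwise call it *regular*. Every pixel in the stencil of a clean pixel is regular, since it has a neighbor in that stencil in each of the three directions.

If $x$ is exceptional, it lies within $\sqrt2$ of the edge, and (G1) shows that $e$ is nearly tangent to the edge. So near $x$ the edge is the graph of a function $\psi(t)$ over the line $x+te$, with $R$ above it. Each curve belongs wholly to one region, so $\psi(0)<\psi(\pm1)$. Thus whichever of $x_1$, $x_2$, $x_1-x_2$ is constant in the direction $e$ fails to be monotone along this piece of the edge. An endpoint of an arc in (P3) must lie within bounded distance of $x$. Hence there are at most $C$ exceptional pixels.

**Step 2: stencils and squares.** The four components of $\nabla^2h(x)$ are independent functionals on the seven values of $h$ on $x+S$, and they vanish on affine functions. So on $x+S$, the function $h$ is within $C|\nabla^2h(x)|$ of an affine function.

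Next let $Q$ be an $n\times n$ square of clean pixels. It has a row $j_0$ and a column $i_0$, each of $\mu$-mass at most $\mu(Q)/n$. Summing second differences twice shows that on this row, and on this column, $h$ is within $\mu(Q)$ of an affine function. Summing mixed differences gives

$$|h(i,j)-h(i,j_0)-h(i_0,j)+h(i_0,j_0)|\le\mu(Q).$$

Thus $h$ is within $3\mu(Q)$ of an affine function throughout $Q$.

**Step 3: approximation up to the edge.** We claim that for each regular $x_0\in R$ and $1\le s\le cN$ there is an affine function $a_{x_0,s}$ such that

$$|h(x)-a_{x_0,s}(x)|\le C\mu(B(x_0,Cs))\quad\text{for all regular }x\in R\cap B(x_0,s).\tag{C.1}$$

The proof adapts the usual chaining argument for Sobolev–Poincaré inequalities [25].

If $x_0$ is farther than $10s$ from the edge, Step 2 applies directly. Otherwise take an edge point within $10s$ of $x_0$, and let $\nu$ be its normal pointing into $R$. Fix a regular $x\in R\cap B(x_0,s)$.

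Choose $b=b(x)\in S$ as follows. If $\langle b_1-b_2,\nu\rangle\ge c_0$, or if $x+b_1-b_2\in R$, take $b=b_1$. Otherwise regularity gives $x+b_2-b_1\in R$, and we take $b=b_2$. In each case $\langle b,\nu\rangle\ge1/2$. For every $b'\in S\setminus\{b\}$, either $\langle b-b',\nu\rangle\ge c_0$ or we already know that $x+b-b'\in R$. By (G1) and $S=-S$, the pixel $x+b$ is clean. By (G1) again, so is $x+tb$ for all integers $1\le t\le Cs$.

Set $t_0=100$ and $t_{i+1}=\lceil1.05\,t_i\rceil$, and stop at the first $t_n\ge100s$. Form a chain from the following sets, in order:

1. the stencils $x+tb+S$ for $1\le t\le100$, the first of which contains $x$;
2. the lattice squares with center $x+t_ib$ and half-side $\lfloor t_i/10\rfloor$, for $0\le i\le n$;
3. boundedly many lattice squares of half-side $\lfloor t_n/10\rfloor$, whose centers follow the segment from $x+t_nb(x)$ to $x_0+t_nb(x_0)$ in steps of at most $t_n/20$.

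A pixel in the stencil of a point of a square at scale $t_i$ has the form $x+v$ or $x_0+v$, with $\langle v,\nu\rangle\ge t_i/4$ and $|v|\le2t_i$. By (G1), all the squares consist of clean pixels.

Consecutive stencils share three noncollinear pixels, and the last stencil lies in the first square. Consecutive squares at scale $t_i$ share a square of side at least $ct_i$, at distance at most $Ct_i$ from $x$. An affine function bounded by $\beta$ on such an overlap is bounded by $C\beta$ at $x$. So for consecutive sets $Q,Q'$, the affine functions from Step 2 differ at $x$ by at most $C(\mu(Q)+\mu(Q'))$.

The $t_i$ grow geometrically, so each pixel lies in boundedly many sets of the chain. All the sets lie in $B(x_0,Cs)$, and the last one does not depend on $x$. Take $a_{x_0,s}$ to be its affine function. Summing along the chain proves (C.1).

For $s\ge s_0$, (G2) provides a clean square of side at least $cs$ in $R\cap B(x_0,s)$. Equivalence of norms for affine functions on this square, together with (C.1), gives

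$$\sup_{B(x_0,s)}|a_{x_0,s}|+s|\nabla a_{x_0,s}|\le\frac Cs\|h\|_{B(x_0,s)}+C\mu(B(x_0,Cs)).\tag{C.2}$$

Here the subscript restricts the Euclidean norm to the ball.

**Step 4: proof of (4.3a).** In each region choose a maximal $s$-separated set of regular pixels of $\Omega_1$. By (G3), this gives at most $CN/s$ centers $x_i$ in total, and the balls $B(x_i,Cs)$ have bounded overlap. Each $B(x_i,s)$ contains at most $Cs$ pixels of $\Omega_1$. By (C.1) and (C.2), the regular pixels contribute at most

$$C\sum_i\Big(\|h\|_{B(x_i,s)}+s\,\mu(B(x_i,Cs))\Big)\le C\sqrt{N/s}\,\|h\|+CsH.$$

The exceptional pixels contribute at most $C\|h\|$.

**Step 5: proof of (4.3b).** Let $x$ be clean. Let $t$ run through $s,s/2,s/4,\dots$, ending in $[s_0,2s_0)$. Comparing consecutive affine approximations on the square supplied by (G2) gives

$$|\nabla a_{x,t}-\nabla a_{x,t/2}|\le C\mu(B(x,Ct))/t.$$

At the smallest scale, (C.1) gives $|\nabla h(x)-\nabla a_{x,t}|\le C\mu(B(x,Ct))$, because the pixels of $x+S$ are regular. At the largest scale we use (C.2). Therefore

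$$|\nabla h(x)|\le\frac C{s^2}\|h\|_{B(x,s)}+C\sum_t\frac{\mu(B(x,Ct))}t.$$

Now sum over $x$. We have $\sum_x\|h\|_{B(x,s)}\le CNs\|h\|$ and $\sum_x\mu(B(x,Ct))\le Ct^2H$, which gives (4.3b).

**Step 6: proof of (4.3c).** Let $2^J\le s<2^{J+1}$. For $0\le j\le J$, partition $\{0,\dots,N-1\}^2$ into dyadic squares of side $2^j$, truncated at the border. A *cell of level $j$* is the set of regular pixels of one region in one such square, when this set is nonempty. Each square contains at most two cells.

Let $P_j$ be the orthogonal projection onto the functions that are affine on each cell of level $j$ and arbitrary at the exceptional pixels. These spaces are nested, $P_0$ is the identity, and $P_J$ has rank at most $CN^2/s^2$.

For $j\ge1$, the projection $P_{j-1}-P_j$ splits as a sum of projections $\Pi_{j,Q}$, one for each cell $Q$ of level $j$. Each has rank at most 12, and all of them are mutually orthogonal. Choose $x_Q\in Q$. By (C.1),

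$$\|\Pi_{j,Q}h\|\le\|h-P_jh\|_Q\le C2^j\mu(B(x_Q,C2^j)).$$

Hence $\sum_Q\|\Pi_{j,Q}h\|\le C2^jH$ at each level.

Put $\beta_j=2^{(J-j)/2}$ and $\chi_{j,Q}=\|\Pi_{j,Q}\xi\|$. Using $\chi_{j,Q}\le\beta_j+(\chi_{j,Q}-\beta_j)_+$ and the Cauchy–Schwarz inequality, we get

$$\langle\xi,h\rangle\le Z\|h\|+CH\sum_{j=1}^J2^j\beta_j,\qquad Z=\|P_J\xi\|+\Big(\sum_{j,Q}(\chi_{j,Q}-\beta_j)_+^2\Big)^{1/2}.$$

The sum $\sum_j2^j\beta_j$ is at most $Cs$. Also $\mathbb E(\chi_{j,Q}-\beta_j)_+^2\le\beta_j^{-6}\,\mathbb E\chi_{j,Q}^8\le C8^{j-J}$. Therefore

$$\mathbb EZ^2\le\frac{CN^2}{s^2}+C\sum_{j=1}^JN^24^{-j}8^{j-J}\le\frac{CN^2}{s^2}.\qquad∎$$

## D. Proof of Theorem 4.2

Put

$$h=\hat u-f,\qquad\ell=(\tau N^2)^{1/3},\qquad\eta=\tau^{-4/9}N^{-5/9}.$$

Since $\tau\ge1/N$, we have $\eta\le N^{-1/9}$. So (4.4) forces $\varrho\ge2A$ and $\tau\le1$. It follows that $\eta\ge N^{-5/9}$ and $N^{1/3}\le\ell\le N^{2/3}$. We will use the identities

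$$\frac\lambda{C_0}=\tau\ell=\frac{\tau^2N^2}{\ell^2}=\frac1{N\eta^3}.\tag{D.1}$$

**Step 1: the detector.** By (P2) and (G4), for $b\in S$ the difference $|f(x+b)-f(x)|$ is at most $C/N$ if the two pixels lie in the same region. Otherwise it is at least $1/A-C/N$. Taylor's formula along the paths in (G4) also gives $|\nabla^2f|\le C/N^2$ on $\Omega_0$.

The event $\mathcal A=\{\max_x|\xi(x)|\le4\sqrt{\log N}\}$ has probability at least $1-2N^{-6}$. For large $N$, we have $8\tau\sqrt{\log N}+C/N\le1/\varrho$. So on $\mathcal A$, we have $\varrho d\le1$ at clean pixels, and $\varrho d\ge\varrho/A-1\ge\varrho/(2A)$ at all other pixels. By (4.4),

$$g\ge\tfrac12\ \text{ on }\Omega_0,\qquad g\le\eta\ \text{ on }\Omega\setminus\Omega_0.\tag{D.2}$$

**Step 2: the error on $\mathcal A$.** Freeze the weights and apply (2.2) with the competitor $f$. At clean pixels use

$$|\nabla^2f|-|\nabla^2\hat u|\le2|\nabla^2f|-|\nabla^2h|.$$

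For all other terms use the triangle inequality. By (D.2) and $1/N\le\eta$,

$$\|h\|^2+\frac\lambda2H\le\tau\langle\xi,h\rangle+C\lambda+\frac\lambda N\sum_{\Omega_0}|\nabla h|+C\lambda\eta\sum_{\Omega_1}|h|.$$

Apply (4.3c) and (4.3b) with $s=\ell$, and (4.3a) with $s=c_1/\eta$, where $c_1$ is a small constant. These scales are admissible for large $N$. The resulting coefficients of $H$ on the right are

$$C\lambda/C_0,\qquad C\lambda\ell/N,\qquad Cc_1\lambda,$$

with $C$ independent of $C_0$ and $c_1$. Choose $C_0$ large, $c_1$ small, and then $N_0$ large, so that each is at most $\lambda/8$.

By (D.1), the coefficient of $\|h\|$ on the right is at most

$$\tau Z+C\lambda/\ell+C\lambda\sqrt{N\eta^3}\le\tau Z+C\sqrt\lambda.$$

Young's inequality now gives $\|h\|^2+\lambda H\le C(\lambda+\tau^2Z^2)$ on $\mathcal A$. Since $\tau^2\mathbb EZ^2\le C\tau^2N^2/\ell^2=C\tau\ell$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|h\|^2\big]\le C\tau\ell,\qquad\mathbb E\big[\mathbf 1_{\mathcal A}H\big]\le C.$$

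Another use of (4.3b) gives

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{\Omega_0}|\nabla h|\Big]\le C\frac N\ell\sqrt{\tau\ell}+C\ell\le C\ell.$$

**Step 3: the error off $\mathcal A$.** Taking the competitor $0$ in (2.2) shows that $\|\hat u\|\le\|y\|$. Hence $\mathbb E\|h\|^4\le CN^4$. Also $\sum_\Omega|\nabla h|\le CN\|h\|$. By the Cauchy–Schwarz inequality, the complement of $\mathcal A$ contributes at most $C/N$ to each of $\mathbb E\|h\|^2$ and $\mathbb E\sum_\Omega|\nabla h|$. This is absorbed by the bounds of Step 2.

Finally, $\tau\ell/N^2=(\tau/N)^{4/3}$ and $\ell/N=(\tau/N)^{1/3}$, which proves (4.5). ∎

## E. Proof of Proposition 4.4

Suppose that a number equals $0$ or $t$ with equal probabilities and is observed in Gaussian noise of variance $\tau^2$. Comparison with the optimal test shows that its Bayes squared error is at least

$$\frac{t^2}4\,\mathbb P\Big(\xi(0)>\frac t{2\tau}\Big)\ge ct^2e^{-t^2/(4\tau^2)}.\tag{E.1}$$

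For independent choices in orthogonal directions, these errors add.

For the first term, let $\ell=(\tau N^2)^{1/3}$. Take $cN^2/\ell^2$ smooth bumps with disjoint supports, each of width $\ell$ pixels and height $c\ell^2/N^2$. Every partial sum belongs to $\mathcal P(A)$, and each sampled bump has norm comparable to $\ell^3/N^2=\tau$. By (E.1), the Bayes MSE is at least $c\tau^2/\ell^2=c(\tau/N)^{4/3}$.

For the second term, let $F=1/A$ on the strip $0<x_1+x_2<1/2$ of the unit torus, and $F=0$ elsewhere. The edge $x_1+x_2=0$ passes through $N$ sampling points. Near each of them, displace the edge in the normal direction by a smooth bump of width $1/N$ and height $\pm c/N^2$.

For small $c$, every choice of signs gives an image in $\mathcal P(A)$. The $N$ samples take the values $0$ and $1/A$ freely, and all other samples are unchanged. By (E.1), the Bayes MSE is at least $cN^{-1}e^{-1/(4A^2\tau^2)}$.

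The worst-case MSE is at least the average of the two Bayes bounds. ∎
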